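# SHARP OPERATOR NORM RATES FOR COVARIANCE AND SPECTRAL DENSITY ESTIMATES OF HIGH-DIMENSIONAL LOCALLY STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

We bound the uniform deviation of local autocovariance and lag-window spectral density estimates for nonlinear, nonstationary processes. The error is measured in a block norm that includes both the entrywise maximum norm and the operator norm. The bounds depend on an effective rank, require only $q>2$ moments, and allow any polynomial decay of the cumulative functional dependence measure. Lower bounds show that they give the worst-case rate, up to logarithmic factors, for all dimensions, window widths and bandwidths. This extends the maximum norm theory of Zhang and Wu (2021), which requires $q>4$, and reduces its polynomial terms to their exact order. The rate has two phase transitions in the strength of dependence.

*MSC2020 subject classifications.* Primary 62M15; secondary 62M10, 60E15.

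*Key words and phrases.* Locally stationary processes, operator norm, effective rank, heavy tails, Hanson–Wright-type inequalities.

## 1. Introduction

The second-order structure of a nonstationary time series is commonly estimated on a moving window; see Dahlhaus (1997). In high dimensions one needs error bounds that hold for all windows and frequencies at once. We study such bounds for

$$X_t=G_t(\mathcal F_t)=(X_{t1}^\top,\dots,X_{tp}^\top)^\top,\qquad X_{tj}\in\mathbb R^d,\quad 1\le t\le T,\tag{1.1}$$

where $\mathcal F_t=(\dots,\varepsilon_{t-1},\varepsilon_t)$ and the $\varepsilon_t$ are i.i.d. Locally stationary processes correspond to $G_t=G(t/T,\cdot)$. For a matrix $A=(A_{ij})_{i,j\le p}$ with $d\times d$ blocks, put $|A|_\infty=\max_{i,j}\|A_{ij}\|_{\rm op}$. This is the entrywise maximum norm when $d=1$ and the operator norm when $p=1$.

The closest earlier work is Zhang and Wu (2021), who proved Nagaev-type bounds for $d=1$ under $q>4$ moments. Li, Qiao, Wu and Dette (2025) extended these to stationary functional time series, using the Hilbert–Schmidt norm on each block. Wang, Shen and Zhou (2026) treated smoothed periodograms and obtained a polynomial term of the same order as that of Zhang and Wu. For window width $M$ and lag bandwidth $m$, these results give at best $d\sqrt{m/M}$ in the operator norm of an isotropic $d$-dimensional process.

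For independent vectors, the operator norm error of the sample covariance is well understood; see Koltchinskii and Lounici (2017), Tikhomirov (2018), Abdalla and Zhivotovskiy (2022) and Jirak et al. (2024). Han and Li (2020) and Nakakita, Alquier and Imaizumi (2022) considered covariances under mixing-type conditions. Lamperski (2023) gave operator norm bounds for spectrum estimates of stationary Gaussian and sub-Gaussian linear processes.

We prove one inequality that covers both norms, every moment order $q>2$ and every dependence exponent $\alpha>0$. Let $\gamma=\alpha+1/q$. When the one-dimensional marginals have bounded dependence adjusted norm, the worst-case uniform deviation of the lag-window estimate is, up to logarithms,

$$\varrho_m=\sqrt{\frac{md}{M}}+\frac{md}{M}+\frac{d\,(pT)^{2/q}(1\vee m^{1-2\gamma})}{M}+\frac{(pT)^{1/q}}{M^{\gamma}}\sqrt{\frac{md}{M}}.\tag{1.2}$$

The transitions occur at $\gamma=1/2$ and $\gamma=1/4$. The last term comes from the maximum over windows and components. It is dominated by the first when $p=1$ and $M=T$.

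The proof draws on several known ideas. Gaussian smoothing in the variational inequality follows Catoni and Giulini (2017). Its use for counting large inner products appears in Langford and Shawe-Taylor (2002) and Oliveira and Rico (2022), and Ralaivola, Szafranski and Stempfel (2009) used the variational inequality under graph dependence. The separation of large and moderate inner products goes back to Bourgain (1999). Successive finite-memory approximation follows Liu, Xiao and Wu (2013). We order the lags of block sums by their influence, apply the inequality of Finner (1992) at each scale, and control the two factors of each product at their own scales.

Section 2 defines the dependence measures. Sections 3, 4 and 5 treat autocovariances, spectral density matrices and their inverses. Section 6 states the underlying inequality for quadratic forms. All proofs are in the Appendix.

We write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$, $\mathbb E_0Z=Z-\mathbb EZ$ and $\iota=\sqrt{-1}$. The Euclidean norm is $|\cdot|$, and $|x|_\infty=\max_j|x_j|$ for $x\in(\mathbb R^d)^p$. Unless stated otherwise, constants $C$ and those implicit in $\lesssim$ depend only on $q$ and $\alpha$.

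## 2. Dependence measures for high-dimensional processes

Fix $q>2$ and $\alpha>0$. Let $X_t$ have mean zero and finite $q$th moment. Following Wu (2005), let $X_{t,\{s\}}$ be $X_t$ with $\varepsilon_s$ replaced by an independent copy. For $k\ge0$ define

$$\begin{aligned}
\delta_k&=\max_{t,j}\sup_{|v|=1}\|v^\top(X_{tj}-X_{tj,\{t-k\}})\|_q,\\
\chi_k&=\max_{t,j}\|X_{tj}-X_{tj,\{t-k\}}\|_q,\\
\omega_k&=\max_t\big\||X_t-X_{t,\{t-k\}}|_\infty\big\|_q .
\end{aligned}$$

These are zero for $k<0$. The directional dependence adjusted norm is

$$\Phi=\sup_{n\ge0}(n+1)^\alpha\sum_{k\ge n}\delta_k .$$

Define $\Psi$ and $N$ in the same way from $\chi_k$ and $\omega_k$. We assume throughout that $0<N<\infty$. Then

$$\Phi\le\Psi\le\sqrt d\,\Phi,\qquad \Psi\le N\le p^{1/q}\Psi.\tag{2.1}$$

We call $r=\Psi^2/\Phi^2\in[1,d]$ the effective rank. For $d=1$ we have $r=1$, and $N$ is the norm $\||X_\cdot|_\infty\|_{q,\alpha}$ of Zhang and Wu.

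**Example 2.1** (Linear processes). Let $p=1$ and $X_t=\sum_{k\ge0}A_k(t/T)\varepsilon_{t-k}$, where $\mathbb E\varepsilon_0=0$ and $\sup_{|v|=1}\|v^\top\varepsilon_0\|_q\le1$. The coordinates of $\varepsilon_0$ may be dependent. Then $\delta_k\le2\sup_u\|A_k(u)\|_{\rm op}$. If this is $O((k+1)^{-\alpha-1})$, then $\Phi$ is bounded uniformly in $d$.

**Example 2.2** (Volatility models). With the same innovations, let $X_t=\Sigma_t\varepsilon_t$, where the matrix $\Sigma_t$ is a function of $t$ and $\mathcal F_{t-1}$. Conditioning on the past gives $\delta_0\le2\max_t\|\,\|\Sigma_t\|_{\rm op}\|_q$ and, for $k\ge1$, $\delta_k\le\max_t\|\,\|\Sigma_t-\Sigma_{t,\{t-k\}}\|_{\rm op}\|_q$.

All our upper bounds use one rate function. For $1\le m\le M\le T$ and $0<\eta\le1/4$, let

$$L=\log(epT/\eta),\qquad H=N(T/\eta)^{1/q},\qquad 
g_m=\begin{cases}1,&\gamma>1/2,\\ \log^2(em),&\gamma=1/2,\\ m^{1-2\gamma},&\gamma<1/2,\end{cases}$$

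and

$$\mathcal R_m=\Phi^2\sqrt{\frac{m(r+L)}{M}}+L^\kappa\frac{\Psi^2m}{M}+L^5\left\{\frac{H^2g_m}{M}+\mathbf 1_{\{\gamma\le1/4\}}\frac{\Phi H}{M^\gamma}\sqrt{\frac mM}\right\}.\tag{2.2}$$

Here $\kappa=3$ if $\gamma>1/4$ or $d=1$, and $\kappa=1+1/\alpha$ otherwise. The size of $d$ enters only through the norms, and no logarithm multiplies $r$ in the first term.

**Remark 1.** Zhang and Wu maximize over $j$ after summing over lags, and use fourth moments in their Gaussian term. Our upper bounds also hold in that form. Let $\Phi_j,\Psi_j$ be the norms of the $j$th component alone. One may take $\Phi=\max_j\Phi_j$, $\Psi=\max_j\Psi_j$ and $N=(\sum_j\Psi_j^q)^{1/q}$. In either version, if $d=1$ and $q\ge4$, then $\Phi=\Psi$ may be computed with moment order 4. For $d=1$ the componentwise choices give their $\Phi_{4,\alpha}$ and a value of $N$ no larger than their $\Theta_{q,\alpha}$.

## 3. Estimation of local autocovariance matrices

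Let $J$ range over all sets of $M$ consecutive integers in $[1,T]$. For $|l|<M$ put

$$\hat\Gamma_l(J)=\frac1M\sum_{t:\ t-l,\,t\in J}X_{t-l}X_t^\top,\qquad \psi_T=\max_J\max_{|l|<M}|\mathbb E_0\hat\Gamma_l(J)|_\infty .$$

**Theorem 3.1.** *Let $q>2$ and $\alpha>0$. With probability at least $1-\eta$, $\psi_T\le C\mathcal R_1$.*

For $d=1$ and $q>4$, Theorem 3.1 of Zhang and Wu (2021) covers the first $l_0\le M^\beta$ lags, with $\beta<1$. Apart from logarithms, its polynomial term at level $\eta$ is

$$\frac{H^2}{M}\Big(l_0^{1/2}+\mathbf 1_{\{\alpha<1/2-2/q\}}M^{1/2-2/q-\alpha}\,l_0^{2/q}\Big).$$

Theorem 3.1 covers all lags, and its polynomial term is $H^2/M$ as soon as $\alpha>1/4-1/q$. Theorem 4.2 below shows that this threshold cannot be lowered.

## 4. Spectral density matrices

Let $K$ be a symmetric kernel supported on $[-1,1]$, with $K(0)=1$. Set $\hat\Gamma_l=0$ for $|l|\ge M$, and define

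$$\hat F(J,\theta)=\frac1{2\pi}\sum_{|l|\le m}K(l/m)\hat\Gamma_l(J)e^{-\iota l\theta},\qquad \varphi_T=\max_J\sup_\theta|\mathbb E_0\hat F(J,\theta)|_\infty .$$

The kernel enters through the $L^1$ norm of its spectral window,

$$\Lambda_m=\int_{-\pi}^{\pi}|W_m(\lambda)|\,d\lambda,\qquad W_m(\lambda)=\frac1{2\pi}\sum_{|l|\le m}K(l/m)e^{-\iota l\lambda}.$$

If $K$ is continuous on $\mathbb R$ and has an integrable Fourier transform, then $\sup_m\Lambda_m<\infty$. This covers the Bartlett, Parzen, Tukey–Hanning and trapezoidal kernels. For the rectangular kernel, $\Lambda_m\asymp\log(em)$.

**Theorem 4.1.** *Let $q>2$, $\alpha>0$ and $1\le m\le M\le T$. With probability at least $1-\eta$,*

$$\varphi_T\le C\Lambda_m\mathcal R_m.\tag{4.1}$$

**Theorem 4.2.** *Let $K$ be nonnegative and continuous at zero, with $\sup_m\Lambda_m<\infty$. Let $\mathcal P$ be the class of stationary mean zero processes (1.1) with given $p,d$ and with $\Phi\le1$. There is a constant $C=C(q,\alpha,K)$ such that, for all $p,d$ and $1\le m\le M\le T$,*

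$$\frac{\varrho_m}{C\log^C(epT)}\le\sup_{\mathcal P}\mathbb E\varphi_T\le C\log^C(epT)\,\varrho_m,$$

*where $\varrho_m$ is given by (1.2). The same holds for $\psi_T$ with $\varrho_1$. The upper bounds do not require stationarity.*

Logarithmic factors are ignored in the following discussion.

*Effect of the dimension.* Let $p=1$, $\Phi\le1$ and $\gamma>1/2$. The worst-case deviation in operator norm tends to zero exactly when $M\gg d(m+T^{2/q})$. Bounds obtained through the maximum or Hilbert–Schmidt norm require $M\gg d^2m$.

*Effect of the moment condition.* For $d=1$ and $q>4$, Theorem 4.1 of Zhang and Wu (2021) has the polynomial term

$$\frac{H^2}{M}\Big(m+\mathbf 1_{\{\alpha<1/2-2/q\}}M^{1/2-2/q-\alpha}m^{1/2+2/q}\Big).$$

In (2.2), the factor $m$ becomes $g_m$. The second summand disappears when $\alpha>1/4-1/q$. Otherwise it is reduced by a factor of at least $m^{2/q}(T/M)^{1/q}$. The same formula remains valid and sharp for $2<q\le4$.

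*Effect of dependence and localization.* The fourth term of (1.2) exceeds the first only if $pT>M^{1+\alpha q}$. For $\gamma\ge1/4$ it is at most the sum of the first and third. For $\gamma<1/4$ it can determine the rate: when $m=d=1$, this happens throughout the range $M^\gamma\ll(pT)^{1/q}\ll M^{1/2-\gamma}$. In the lower bound it is produced by a rare burst of correlation that lasts for a whole window.

**Remark 2.** If $\eta$ is replaced by $\eta/\log_2^2(4T)$ in $\mathcal R_m$, then with probability at least $1-\eta$, (4.1) holds simultaneously for all $m\le M\le T$ and all kernels. These may therefore be chosen from the data.

## 5. Inverse spectral density matrices

Operator norm bounds allow inversion without sparsity. Let $X_t=G(t/T,\mathcal F_t)$, and let $X_t(u)=G(u,\mathcal F_t)$ have mean zero. In this section the dependence measures are those of $X_t(u)$, maximized over $u\in[0,1]$. Assume that

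$$\max_j\sup_{|v|=1}\|v^\top\{X_{0j}(u)-X_{0j}(u')\}\|_2\le\mathcal K|u-u'|.\tag{5.1}$$

Let $F(u,\theta)=(2\pi)^{-1}\sum_l\mathbb E\{X_0(u)X_l(u)^\top\}e^{-\iota l\theta}$. Let $J_u$ be a window with $|t-Tu|\le M$ for all $t\in J_u$.

**Corollary 5.1.** *Suppose that $0\le K\le1$ and $K=1$ on $[-1/2,1/2]$. With probability at least $1-\eta$,*

$$\sup_{u,\theta}|\hat F(J_u,\theta)-F(u,\theta)|_\infty\le\Delta:=C\Big(\Lambda_m\mathcal R_m+\Phi^2m^{-\alpha}+\frac{\mathcal K\Phi\sqrt m\,M}{T}\Big).$$

*If $p=1$ and all eigenvalues of all $F(u,\theta)$ are at least $c_0\ge2\Delta$, then on the same event*

$$\sup_{u,\theta}\|\hat F(J_u,\theta)^{-1}-F(u,\theta)^{-1}\|_{\rm op}\le2\Delta/c_0^2 .$$

## 6. A Hanson–Wright-type inequality

Let $I_b=\{(b-1)m+1,\dots,bm\}$ for $b\in\mathbb Z$. For a sequence $c=(c_t)$ with values in $[-1,1]$ that vanishes outside $[1,T]$, define

$$S_b(c)=m^{-1/2}\sum_{t\in I_b}c_tX_t .$$

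**Theorem 6.1.** *Let $q>2$, $\alpha>0$ and $1\le m\le M\le T$. Let $\mathcal C$ be a set of at most $27T^3$ such sequences, each supported on at most $M$ consecutive integers. With probability at least $1-\eta$,*

$$\max_{c,c'\in\mathcal C}\ \max_{h\in\mathbb Z}\ \Big|\frac mM\sum_b\mathbb E_0\{S_b(c)S_{b+h}(c')^\top\}\Big|_\infty\le C\mathcal R_m .$$

Theorem 3.1 is the case $m=1$, and Theorem 4.1 uses trigonometric weights. Other weights give the same bound for tapered and segment-averaged periodograms.

## 7. Concluding remarks

The worst-case rate is determined for all $q>2$ and $\alpha>0$, but only up to logarithms. The powers of $L$ in (2.2) have not been optimized and can exceed those of Zhang and Wu (2021). For kernels with unbounded $\Lambda_m$, we do not know whether this factor is needed in operator norm. The lower bounds concern the estimates defined above, and do not exclude better rates for robust procedures.

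## APPENDIX: PROOFS

A finite family of random elements is *read-$\nu$* if each member is a function of a subset of the innovations, and each innovation belongs to at most $\nu$ of these subsets (Gavinsky et al. (2015)). Any family of $n$ functions of the innovations is read-$n$. Finner (1992) proved that every nonnegative read-$\nu$ family satisfies

$$\mathbb E\prod_bY_b\le\prod_b(\mathbb EY_b^\nu)^{1/\nu}.\tag{A.1}$$

Write $[y]_\tau=(-\tau)\vee(y\wedge\tau)$, so that $|y-[y]_\tau|\le y^2/\tau$.

### A.1. Families with bounded overlap

**Lemma A.1.** *Let $f_b(z)$ be a read-$\nu$ family of jointly measurable random functions on a Euclidean space, with $|f_b|\le\tau$. Let $\beta,x>0$, and let $\rho_v$ denote integration in $z$ against $\mathcal N(v,\beta^{-1}I)$. With probability at least $1-e^{-x}$, for all $v$,*

$$\sum_b\rho_v\mathbb E_0f_b\le\tau^{-1}\sum_b\rho_v\mathbb Ef_b^2+\nu\tau(\beta|v|^2/2+x).$$

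*In particular, if $f_b\ge0$, then $\sum_b\rho_vf_b\le2\sum_b\rho_v\mathbb Ef_b+\nu\tau(\beta|v|^2/2+x)$.*

*Proof.* Take $\tau=1$ and put $A(z)=\nu^{-1}\sum_b\{f_b(z)-\log\mathbb Ee^{f_b(z)}\}$. By (A.1), $\mathbb Ee^{A(z)}\le1$. Hence $\rho_0e^A\le e^x$ with probability at least $1-e^{-x}$. The entropy inequality gives $\rho_vA\le\log\rho_0e^A+\beta|v|^2/2$. Finally, $\log\mathbb Ee^f\le\mathbb Ef+\mathbb Ef^2$ when $|f|\le1$. ∎

For variables that do not depend on $z$, we use the lemma with $v=0$.

**Lemma A.2.** *Let $Y_1,\dots,Y_n\in\mathbb R^d$ be read-$\nu$, with $|Y_b|\le U$ and $\|v^\top Y_b\|_4\le\sigma$ for unit $v$. Let $x\ge\log(en)$. With probability at least $1-2ne^{-x}$, for all unit $v$ and all $B\subset\{1,\dots,n\}$,*

$$\Big(\sum_{b\in B}(v^\top Y_b)^2\Big)^{1/2}\lesssim\sigma(n|B|)^{1/4}+\sqrt\nu\,Ux .$$

*Proof.* For $\tau\le U$, let $n_v(\tau)=\#\{b:|v^\top Y_b|>\tau\}$. Apply Lemma A.1 to $f_b(z)=\mathbf 1\{|z^\top Y_b|>\tau\}$ with $\beta=8U^2x/\tau^2$. Each index counted by $n_v(\tau)$ has $\rho_vf_b\ge1/2$. Markov's inequality and the Gaussian tail bound give $\rho_v\mathbb Ef_b\le(2\sigma/\tau)^4+2e^{-x}$. Thus, with probability at least $1-e^{-x}$,

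$$\sup_{|v|=1}n_v(\tau)\lesssim n\sigma^4\tau^{-4}+\nu U^2x\tau^{-2}.$$

Use this at $\tau_i=2^{-i}U$ for $1\le i\le\lceil\log_2(2n)\rceil$. Terms below the last level contribute at most $U^2$. Therefore

$$\sum_{b\in B}(v^\top Y_b)^2\lesssim\sum_i\tau_i^2\min(|B|,n\sigma^4\tau_i^{-4})+\nu U^2x^2\lesssim\sigma^2\sqrt{n|B|}+\nu U^2x^2.\qquad∎$$

**Lemma A.3.** *Let $(Y_b,Y_b')_{b\le n}$ be read-$\nu$. Suppose that $\|v^\top Y_b\|_4\le\sigma$ for unit $v$ and $\|Y_b\|_4\le\sigma\sqrt r$, and likewise for $Y_b'$ with $\sigma'$. With probability at least $1-2e^{-x}$, for all unit $v,w$ there is a set $B$ with $|B|\lesssim\nu(r+x)$ and*

$$\sum_b\mathbb E_0(v^\top Y_b\,w^\top Y_b')\le C\sigma\sigma'\sqrt{n\nu(r+x)}+\sum_{b\in B}|v^\top Y_b\,w^\top Y_b'| .$$

*Proof.* Take $\sigma=\sigma'=1$, $\beta=r$ and $\tau^2=n/\{\nu(r+x)\}$. Write $\rho=\rho_{(v,w)}$, $Z_b(z,z')=z^\top Y_b\,z'^\top Y_b'$ and $f_b=[Z_b]_\tau$. Then $\rho Z_b=v^\top Y_b\,w^\top Y_b'$. Moreover,

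$$\mu_b:=\rho Z_b^2=\{(v^\top Y_b)^2+|Y_b|^2/r\}\{(w^\top Y_b')^2+|Y_b'|^2/r\}$$

has expectation at most 4. Lemma A.1, applied to $f_b$ and to $f_b^2$, gives

$$\sum_b\rho\mathbb E_0f_b\le5n/\tau,\qquad\sum_b\rho f_b^2\le9n .$$

Under $\rho$, $Z_b$ is a product of two independent Gaussian variables, so $\rho Z_b^4\le9\mu_b^2$. The Paley–Zygmund inequality yields $\mu_b\wedge\tau^2\le72\rho f_b^2$. Hence $B=\{b:\mu_b>\tau^2\}$ satisfies

$$|B|\tau^2+\sum_{b\notin B}\mu_b\le648n .$$

For $b\notin B$ use $|\rho(Z_b-f_b)|\le\mu_b/\tau$. For $b\in B$ use $|\rho(Z_b-f_b)|\le|\rho Z_b|+\tau$. Also $|\mathbb E\rho(Z_b-f_b)|\le4/\tau$. Summing these bounds proves the lemma. ∎

### A.2. Block sums

In this subsection $\mathcal C$ is any finite set of weight sequences, and $\ell=\log(ep|\mathcal C|)$. At level $k$ we write $\nu=2^k$. Put $s_0=1$ and $s_k=m^{-\alpha}\nu^{-\alpha-1/2}$ for $k\ge1$.

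**Lemma A.4.** *Let $n\ge2$ and $k_*=\lceil\log_2n\rceil$. There is a decomposition $S_b(c)=\sum_{k=0}^{k_*}Y_b^k(c)$ into centered vectors, linear in $S_b(c)$, such that for unit $v$,*

$$\|v^\top Y_{bj}^k(c)\|_q\lesssim\Phi s_k,\qquad\|Y_{bj}^k(c)\|_q\lesssim\Psi s_k,\qquad\Big\|\max_c|Y_b^k(c)|_\infty\Big\|_q\lesssim\sqrt\ell\,Ns_k.\tag{A.2}$$

*For $k<k_*$, $Y_b^k(c)$ depends only on the innovations in $\bigcup_{h\in\mathcal H_k}I_{b-h}$, where $\mathcal H_k$ is a fixed set of $2\nu$ integers. Moreover, $Y_b^0(c)=\mathbb E\{S_b(c)\mid\varepsilon_s,\ s\in I_{b-1}\cup I_b\}$.*

*Proof.* We use the following consequence of Theorem 4.1 of Pinelis (1994). Martingale differences $D_i$ in $(\mathbb R^d)^P$ satisfy

$$\Big\|\big|\textstyle\sum_iD_i\big|_\infty\Big\|_q^2\lesssim\log(eP)\sum_i\big\||D_i|_\infty\big\|_q^2.\tag{A.3}$$

Indeed, for $a=2\vee\log P$, the space $\ell_a^P(\mathbb R^d)$ is $(2,\sqrt{a-1})$-smooth, and its norm is within a factor $e$ of $|\cdot|_\infty$.

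Let $\bar\delta_h=\sum_{|k-hm|<m}\delta_k$, and define $\bar\chi_h,\bar\omega_h$ likewise. Replacing one innovation in $I_{b-h}$ changes $v^\top S_{bj}(c)$ by at most $m^{-1/2}\bar\delta_h$ in $L^q$. Let $\mathbb E_{\mathcal H}$ denote conditioning on the innovations in $\bigcup_{h\in\mathcal H}I_{b-h}$. Reveal the other innovations one at a time. Jensen's inequality and (A.3) give

$$\|v^\top(S_{bj}-\mathbb E_{\mathcal H}S_{bj})\|_q^2\lesssim\sum_{h\notin\mathcal H}\bar\delta_h^2.\tag{A.4}$$

The other two norms in (A.2) obey the same bound, with $\bar\chi_h^2$ and $\ell\bar\omega_h^2$ respectively. Taking $\mathcal H=\emptyset$ and using Jensen's inequality proves (A.2) for $k=0$.

For $h\ge2$ put $a_h=\bar\delta_h/\Phi+\bar\chi_h/\Psi+\bar\omega_h/N$. Then $\sum_{h\ge i}a_h\lesssim(im)^{-\alpha}$ for $i\ge2$. The decreasing rearrangement $a_2^*\ge a_3^*\ge\cdots$ has no larger tail sums, so $a_i^*\lesssim m^{-\alpha}i^{-\alpha-1}$.

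Let $\mathcal H_k$ consist of $0$, $1$ and the $2\nu-2$ lags $h\ge2$ with the largest $a_h$. Then $\sum_{h\ge2,\,h\notin\mathcal H_{k-1}}a_h^2\lesssim s_k^2$ for $k\ge1$. Define

$$Y_b^0=\mathbb E_{\mathcal H_0}S_b,\qquad Y_b^k=(\mathbb E_{\mathcal H_k}-\mathbb E_{\mathcal H_{k-1}})S_b\quad(0<k<k_*),\qquad Y_b^{k_*}=S_b-\mathbb E_{\mathcal H_{k_*-1}}S_b .$$

Now (A.2) follows from (A.4), its two analogues and Jensen's inequality. ∎

Any $n$ vectors $Y_b^k(c)$ with distinct $b$ thus form a read-$2\nu$ family. For $k=k_*$ this holds because $n\le\nu$.

**Lemma A.5.** *For each $b$, $\max_c|S_b(c)|_\infty\le\Xi+\Upsilon$ for nonnegative random variables satisfying*

$$\|\Xi\|_a\lesssim\Psi\sqrt{\ell+a}\quad(a\ge1),\qquad\|\Upsilon\|_q\lesssim\ell^{3/2}Nm^{1/q}\sqrt{g_m/m}.$$

*The same holds for $Y_b^0(c)$.*

*Proof.* We first show that a nonnegative read-$\nu$ family with $\mu=\sum_t\mathbb E\xi_t$ satisfies

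$$\Big\|\sum_t\xi_t\Big\|_q\lesssim\mu+\nu^{1-1/q}\Big(\sum_t\mathbb E\xi_t^q\Big)^{1/q}.\tag{A.5}$$

For $y>\mu$ let $a=y/\{\nu(q+1)\}$. By (A.1),

$$\mathbb E\exp\Big\{\frac{\lambda}{\nu a}\sum_t(\xi_t\wedge a)\Big\}\le\exp\Big(\frac{e^\lambda\mu}{\nu a}\Big).$$

Choose $e^\lambda=y/\mu$ and apply Markov's inequality to the excesses over $a$. This gives

$$\mathbb P\Big(\sum_t\xi_t>2y\Big)\le(e\mu/y)^{q+1}+y^{-1}\sum_t\mathbb E\xi_t\mathbf 1\{\xi_t>a\}.$$

Integration against $y^{q-1}dy$ proves (A.5).

Next, let $Z_1,\dots,Z_m\in\mathbb R^d$ be read-$\nu$, with $|Z_t|\le\tau$ and $\|Z_t\|_2\le\varsigma$. For $x\ge1$, with probability at least $1-2e^{-x}$,

$$\Big|\sum_t\mathbb E_0Z_t\Big|\lesssim\varsigma\sqrt{m\nu x}+\nu\tau x.\tag{A.6}$$

To see this, Lemma A.1 first gives $\sum_t|Z_t|^2\le V:=2m\varsigma^2+\nu\tau^2x$. Apply it again to $[z^\top Z_t]_{\tau'}$ with $\beta=1$. For unit $v$, clipping changes $\rho_v(z^\top Z_t)$ by at most $2|Z_t|^2/\tau'$. So the left side of (A.6) is $\lesssim V/\tau'+\nu\tau'x$. Take $\tau'=\sqrt{V/(\nu x)}$.

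Now apply Lemma A.4 with blocks of length one, a single constant weight and $n=m+1$. It gives $X_t=\sum_kZ_t^k$, where $(Z_t^k)_{t\in I_b}$ is centered and read-$2\nu$. With $e_t=|Z_t^k|_\infty$,

$$\|Z_{tj}^k\|_2\lesssim\Psi\nu^{-\alpha-1/2},\qquad\|e_t\|_q\le\bar e_k:=C\sqrt\ell\,N\nu^{-\alpha-1/2}.$$

Put $\tau_k=\bar e_k(m/\nu)^{1/q}$ and $V_k=\sum_{t\in I_b}e_t\mathbf 1\{e_t>\tau_k\}$. Then $\mathbb EV_k\le\nu\tau_k$, and (A.5) gives $\|V_k\|_q\lesssim\nu\tau_k$.

Apply (A.6) to $c_tZ_{tj}^k\mathbf 1\{e_t\le\tau_k\}$, with a union bound over $c$ and $j$. We obtain

$$\max_c\Big|\sum_{t\in I_b}c_tZ_t^k\Big|_\infty\lesssim\Psi\nu^{-\alpha}\sqrt{m(\ell+E_k)}+\nu\tau_k(\ell+E_k)+V_k$$

for a variable $E_k\ge0$ with $\mathbb P(E_k>x)\le e^{-x}$. Also

$$\sum_k\nu\tau_k\lesssim\sqrt\ell\,Nm^{1/q}\sum_k\nu^{1/2-\gamma}\lesssim\sqrt\ell\,Nm^{1/q}\sqrt{g_m}.$$

Sum over $k$, divide by $\sqrt m$ and use Minkowski's inequality. The first terms give $\Xi$ and the others give $\Upsilon$.

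Finally, $Y_b^0$ is the block sum of $\mathbb E(X_t\mid\varepsilon_s,\ s\in I_{b-1}\cup I_b)$. By Jensen's inequality, the dependence measures of this process do not exceed those of $X_t$. ∎

### A.3. Proof of Theorem 6.1

Let $n=\lceil M/m\rceil+1$ and $D=r+L$. Each $c$ meets at most $n\asymp M/m$ blocks, and $\ell\lesssim L$. Use the decomposition of Lemma A.4, and put $e_b^k=\max_c|Y_b^k(c)|_\infty$.

*Step 1: truncation.* For a large constant $C_1$ define

$$U_0=C_1\big(\Psi\sqrt L+L^{3/2}H\sqrt{g_m/m}\big),\qquad U_k=C_1\sqrt L\,Ns_k\Big\{\frac{(k+1)^2T}{m\nu\eta}\Big\}^{1/q}\quad(k\ge1).$$

Let $R_k=L\sqrt\nu\,U_k$. For $k\ge1$,

$$R_k\lesssim L^{3/2}H(m\nu)^{-\gamma}(k+1)\lesssim R_0\nu^{-\gamma}(k+1).\tag{A.7}$$

There are at most $2T/m$ nonzero blocks. By Lemma A.5, (A.2) and Markov's inequality, with probability at least $1-\eta/2$,

$$\max_be_b^0\le U_0,\qquad\sum_b(e_b^k)^q\le\nu U_k^q\quad\text{for all }k\ge1 .$$

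On this event, at each level at most $\nu$ of the $e_b^k$ exceed $U_k$. Their squares sum to at most $\nu U_k^2$.

*Step 2: fourth moments.* For $Y=Y_{bj}^k(c)$ let $\bar Y=Y\mathbf 1\{|Y|\le U_k\}$. We claim that $\|v^\top\bar Y\|_4\le\sigma_k$ for unit $v$ and $\|\bar Y\|_4\le\sigma_k\sqrt r$, where

$$\sigma_k=C\Big\{\Phi s_k+\mathbf 1_{\{q<4\}}U_k\Big(\frac{\nu}{nr}\Big)^{1/4}\Big\}.$$

For $q\ge4$ this follows from (A.2). Let $q<4$ and $k\ge1$. We have $U_k\gtrsim Ns_k(n/\nu)^{1/q}$ and $(\Phi/N)^q\le1/r$. Hence

$$\mathbb E(v^\top\bar Y)^4\lesssim U_k^{4-q}(\Phi s_k)^q\lesssim\frac{U_k^4\nu}{nr},\qquad\mathbb E|\bar Y|^4\lesssim\frac{U_k^4\nu}{n}.$$

For $k=0$, apply Lemma A.5 with a single weight sequence, first to the scalar process $v^\top X_{tj}$ and then to $X_{tj}$. Use $\mathbb E(\Upsilon\wedge U_0)^4\le U_0^{4-q}\mathbb E\Upsilon^q$ and $U_0\ge NT^{1/q}\sqrt{g_m/m}$. This gives

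$$\mathbb E(v^\top\bar Y)^4\lesssim\Phi^4+\frac{U_0^4}{nr},\qquad\mathbb E|\bar Y|^4\lesssim\Psi^4+\frac{U_0^4}{n},$$

and proves the claim.

*Step 3: pairs of levels.* Fix $c,c',h,i,j$ and levels $k'\le k$, with $\nu=2^k$. The case $k'>k$ follows by transposition. For unit $v,w$ put

$$x_b=v^\top Y_{bi}^k(c),\qquad y_b=w^\top Y_{b+h,j}^{k'}(c'),\qquad\Delta_{kk'}=\sum_b(x_by_b-\mathbb E\bar x_b\bar y_b),$$

where bars refer to the truncated vectors. The pairs of vectors, over the blocks that meet $c$, form a read-$4\nu$ family.

Apply Lemma A.3 to the truncated pairs. Apply Lemma A.2 to each truncated factor, with its own read number. Take $x=C_2L$. If $C_2$ is large, the total failure probability over all indices is at most $\eta/4$. Add to $B$ the at most $2\nu$ indices where truncation occurs. Together with Step 1, this yields for all unit $v,w$,

$$\Delta_{kk'}\lesssim\sigma_k\sigma_{k'}\sqrt{n\nu D}+\sum_{b\in B}|x_by_b|,\qquad|B|\lesssim\nu D,\tag{A.8}$$

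and, for every index set $B'$,

$$\Big(\sum_{B'}x_b^2\Big)^{1/2}\lesssim\sigma_k(n|B'|)^{1/4}+R_k,\qquad\Big(\sum_{B'}y_b^2\Big)^{1/2}\lesssim\sigma_{k'}(n|B'|)^{1/4}+R_{k'}.\tag{A.9}$$

Let $a_k=\Phi s_k(n2^kD)^{1/4}+R_k$. Since $D/r\lesssim L$, we have $\sigma_k(n2^kD)^{1/4}\lesssim a_k$. The Cauchy–Schwarz inequality gives $\Delta_{kk'}\lesssim\nu^{1/4}a_ka_{k'}$. If $\gamma>1/4$, then (A.7) and $s_k\sqrt\nu\le\nu^{-\alpha}$ imply

$$\sum_{k'\le k}\Delta_{kk'}\lesssim\Big(\sum_k\nu^{1/4}a_k\Big)^2\lesssim\Phi^2\sqrt{nD}+R_0^2.\tag{A.10}$$

*Step 4: the case $\gamma\le1/4$.* Here $q>4$, and we may assume that $\sigma_k=C\Phi s_k$ and $\sigma_k\sqrt r$ bound the first two norms in (A.2). The pair $k=k'=0$ is handled by Step 3. For $k\ge1$ we show that

$$\begin{aligned}\Delta_{kk'}\lesssim{}&\sigma_k(n\nu D)^{1/4}\{\sigma_{k'}(n\nu D)^{1/4}+R_{k'}\}+R_kR_{k'}\\&+R_k\sigma_{k'}(n\nu L)^{1/4}+\sigma_k\sigma_{k'}L\sqrt{n\nu r}\,(\nu D/n)^{\alpha/2}.\end{aligned}\tag{A.11}$$

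If $d=1$, then $D\asymp L$, and (A.8)–(A.9) give (A.11) without its last term.

In general, let $u_*$ be the least integer $u\ge0$ with $n2^{-uq}\le\nu L$. Partition the indices according to $z_b=|Y_{bi}^k(c)|/(\sigma_k\sqrt r)$:

$$A_0=\{b:z_b\le1\},\qquad A_u=\{b:2^{u-1}<z_b\le2^u\}\quad(1\le u\le u_*),\qquad A_\infty=\{b:z_b>2^{u_*}\}.$$

We have $\mathbb P(b\in A_u)\lesssim2^{-uq}$. By Hölder's inequality, $\|x_b\mathbf 1\{b\in A_u\}\|_4\lesssim\sigma_k2^{-u(q/4-1)}$.

Apply Lemma A.1 to the indicators of these sets, and Lemma A.2 to $Y_{bi}^k(c)\mathbf 1\{b\in A_u\}$. Outside a further event of probability $\eta/4$, we have $|A_\infty|\lesssim\nu L$ and, for $0\le u\le u_*$,

$$|A_u|\lesssim n2^{-uq},\qquad\Big(\sum_{B\cap A_u}x_b^2\Big)^{1/2}\lesssim\sigma_k2^{-u(q/4-1)}(n\nu D)^{1/4}+2^u\sigma_kL\sqrt{\nu r}.$$

On $B\cap A_\infty$ use both bounds in (A.9). On $B\cap A_u$ use the last display for $x_b$ and (A.9) for $y_b$. To sum over $u$, note first that $2^{u_*}\lesssim(n/\nu)^{1/q}$, so $2^{u_*}\sigma_kL\sqrt{\nu r}\lesssim R_k$. Second,

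$$\sum_u2^u\{n\min(\nu D,n2^{-uq})\}^{1/4}\le\sqrt n\Big(\frac{\nu D}{n}\Big)^{\alpha/2}\sum_u2^{u-uq(1/4-\alpha/2)}.$$

The series converges because $q(1/4-\alpha/2)>q(1/4-\alpha)\ge1$. This proves (A.11).

Now sum (A.11) over the levels. Its first line contributes $\lesssim\Phi^2\sqrt{nD}+R_0^2$. By (A.7), $\nu\le2n$ and $k_*\lesssim L$, the next term contributes $\lesssim L^4\Phi H\sqrt n\,M^{-\gamma}$. The last term contributes at most a constant times

$$\Phi^2L\sqrt{nD}\,(D/n)^{\alpha/2}\le\Phi^2\big(\sqrt{nD}+DL^{1/\alpha}\big).$$

This inequality follows by separating the cases $n/D\ge L^{2/\alpha}$ and $n/D<L^{2/\alpha}$. Also $\Phi^2D\lesssim L\Psi^2$.

*Step 5: centering.* Multiply the bounds of Steps 3 and 4 by $m/M$, and use $R_0^2\lesssim L^3\Psi^2+L^5H^2g_m/m$. Let $Q$ be the array of uncentered sums in the theorem, and let $\|\cdot\|$ be the maximum appearing there. We have found a deterministic array $Q_\eta$ with

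$$\mathbb P\{\|Q-Q_\eta\|>C\mathcal R_m(\eta)\}\le\eta .$$

The good events at levels $\eta$ and $1/4$ intersect, so $\|Q_\eta-Q_{1/4}\|\le2C\mathcal R_m(\eta)$. Thus $Q_\eta$ may be replaced by $Q_{1/4}$. Moreover,

$$\mathcal R_m(\eta)\lesssim\eta^{-2/q}\log^C(1/\eta)\,\mathcal R_m(1/4).$$

Since $q>2$, integration over $\eta$ gives $\|\mathbb EQ-Q_{1/4}\|\le\mathbb E\|Q-Q_{1/4}\|\lesssim\mathcal R_m(1/4)$. Hence we may center at $\mathbb EQ$. ∎

### A.4. Proofs of the upper bounds in Sections 2–5

*Proof of Theorem 3.1.* In Theorem 6.1 take $m=1$, $h=l$ and $c=c'=\mathbf 1_J$. ∎

*Proof of Theorem 4.1.* Let $P_J(\lambda)=\sum e^{-\iota(t-s)\lambda}X_sX_t^\top$, where the sum is over $s,t\in J$ in equal or adjacent blocks. These pairs include all those with $|t-s|\le m$. Since $K(l/m)=\int_{-\pi}^\pi W_m(\lambda)e^{\iota l\lambda}d\lambda$ for every integer $l$,

$$2\pi M\hat F(J,\theta)=\int_{-\pi}^{\pi}W_m(\lambda)P_J(\theta-\lambda)\,d\lambda .$$

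The trigonometric polynomial $\mathbb E_0P_J$ has degree less than $2m$. By Bernstein's derivative inequality, the supremum of its norm is at most twice the maximum over $13m$ equally spaced frequencies. At such a frequency let $c_t=\mathbf 1_J(t)\cos t\lambda$ and $c_t'=\mathbf 1_J(t)\sin t\lambda$. Then

$$P_J(\lambda)=m\sum_{|h|\le1}\sum_b\{S_b(c)+\iota S_b(c')\}\{S_{b+h}(c)-\iota S_{b+h}(c')\}^\top .$$

There are at most $26T^3$ weight sequences, even if all shorter windows are included. Theorem 6.1 gives the result. ∎

*Proof of Remark 2.* The preceding event does not depend on the kernel, and any block length at least $m$ may be used. Round $m$ and $M$ up to numbers of the form $2^a\wedge T$, and take a union bound. ∎

*Proof of Remark 1.* Apply Lemmas A.4 and A.5 to each component separately. The read numbers in Section A.3 are unchanged, because each family there involves at most two components. Bound the maxima over $j$ in (A.2) and in $\Upsilon$ by summing $q$th moments. For $\Xi$, use moments of order $a+\log p$. This proves the componentwise version.

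If $d=1$ and $q\ge4$, the first two bounds in (A.2) are used only in $L^4$. Lemma A.4 allows a separate moment order for each of its three measures. ∎

*Proof of Corollary 5.1.* Fix $u,i,j$ and unit $v,w$. Let $x_t=v^\top X_{ti}$ and $y_t=w^\top X_{tj}$, with stationary versions $\tilde x_t,\tilde y_t$ at $u$. For each of these processes, the martingale projection at lag $k$ has $L^2$ norm at most $\delta_k$ (Wu (2005)). Hence

$$\Big\|\sum_tb_ty_t\Big\|_2\le\Phi\Big(\sum_t|b_t|^2\Big)^{1/2},\qquad|\mathbb E\tilde x_0\tilde y_l|\le\sum_k\delta_k\delta_{k+|l|},$$

and the first inequality also holds for $\tilde x$. Write $x_sy_t-\tilde x_s\tilde y_t=(x_s-\tilde x_s)y_t+\tilde x_s(y_t-\tilde y_t)$. By (5.1) and the first inequality, passing to the stationary versions changes $v^\top\mathbb E\hat F_{ij}w$ by $\lesssim\mathcal K\Phi\sqrt m\,M/T$. By the second, the stationary bias is $\lesssim\Phi^2(m^{-\alpha}+m/M)$.

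Since $\Lambda_m\ge1$, the first claim follows from Theorem 4.1. For the second, use $\hat F^{-1}-F^{-1}=\hat F^{-1}(F-\hat F)F^{-1}$. ∎

### A.5. Proof of Theorem 4.2

The upper bounds follow from (2.1) by integrating Theorems 3.1 and 4.1 over $\eta$.

For the lower bounds, constants may depend on $K$. We take the $p$ components to be independent copies of one process, and write $X_t$ for a single copy. By rescaling, it suffices to have $\Phi\lesssim1$. Consider

$$Q(J)=M^{-1}\sum_{s,t\in J}a_{t-s}X_sX_t^\top .$$

For $\varphi_T$ take $a_l=K(l/m)$. For $\psi_T$ take $m=1$ and $a_l=\mathbf 1\{l=0\}$. In both cases $a_l\ge0$, and $a_l\ge1/2$ for $|l|\le cm$ with some $c>0$.

We use the following fact. If $\mathbf G$ is a standard Gaussian matrix with $d$ rows, $B$ is symmetric and $B_0$ is deterministic, then

$$\mathbb E\|\mathbf GB\mathbf G^\top-B_0\|_{\rm op}\gtrsim d\|B\|_{\rm op}+\sqrt d\,\|B\|_F.\tag{A.12}$$

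At the cost of a factor 2, take $B_0$ to be the mean. For the first term, diagonalize $B$ and average out all columns of $\mathbf G$ but one. For the second, condition on the first row of $\mathbf G$ and consider the off-diagonal entries of the first column of $\mathbf GB\mathbf G^\top$. When $d=1$, use instead the equivalence of the $L^1$ and $L^2$ norms of Gaussian quadratic forms.

*The first two terms.* Take standard Gaussian white noise and $B=(a_{t-s})_{s,t\in J}$. Then $\|B\|_{\rm op}\gtrsim m$ and $\|B\|_F^2\gtrsim mM$, so (A.12) gives the first two terms of (1.2).

*A process with bursts.* Fix $n\le M$. Define $z\ge2$ by $\mathbb P\{\mathcal N(0,1)>z\}=\pi_0:=n/(50pT)$, and let $n'=n\lceil z^2\rceil$. Then $z^2\asymp\log(1/\pi_0)\lesssim\log(epT)$. Let $\zeta_t,\zeta_t^\circ\in\mathbb R$ and $\xi_t\in\mathbb R^d$ be independent standard Gaussian innovations. Put

$$\bar\zeta_t=\frac1{\sqrt{n'}}\sum_{k=0}^{n'-1}\zeta_{t-k},\qquad\bar\xi_t=\frac1{\sqrt{n'}}\sum_{k=0}^{n'-1}\xi_{t-k},\qquad V_t=1\wedge z(\bar\zeta_t-z)_+ .$$

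We have $\|V_t\|_q\le\pi_0^{1/q}$. Replacing one $\zeta_s$ by $\zeta_s'$ changes $V_t$ by at most $z|\zeta_s-\zeta_s'|/\sqrt{n'}$, and only on an event of probability at most $2\pi_0$. So the process $V_t\bar\xi_t$ has $\delta_k\lesssim z^2\pi_0^{1/q}(n')^{-1/2}\mathbf 1\{k<n'\}$. Consequently $AV_t\bar\xi_t$ has $\Phi\lesssim1$ for

$$A=z^{-2}\pi_0^{-1/q}(n')^{-\alpha-1/2}\gtrsim z^{-C}(pT)^{1/q}n^{-\gamma-1/2}.$$

Call an interval $I$ of length $n$ a *burst* if $V_t=1$ on $I$. The innovations common to all $\bar\zeta_t$, $t\in I$, contribute a Gaussian variable of variance at least $1-z^{-2}$. The remainder is independent of this variable. By Kolmogorov's inequality, it is at most $C/z$ in absolute value throughout $I$ with probability at least $1/2$. Hence $I$ is a burst with probability at least $\frac12\mathbb P\{\mathcal N(0,1)>z+C'/z\}\gtrsim\pi_0$.

Among the $p$ copies there are $\gtrsim pT/n'$ intervals in $[1,T]$ for which these events are independent. So a burst occurs somewhere with probability $\gtrsim z^{-2}$.

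*The third term.* Take $n\in\{1,m\}$ and $X_t=AV_t\bar\xi_t$. Condition on all $\zeta$ variables, and choose a window $J$ containing a burst $I$. Then $Q(J)=A^2M^{-1}\mathbf GB\mathbf G^\top$, where

$$B=P^\top(a_{t-s}V_sV_t)_{s,t\in J}\,P,\qquad P_{tk}=(n')^{-1/2}\mathbf 1\{0\le t-k<n'\}.$$

Let $y$ be the normalized indicator of the $n'+n-1$ innovations that affect $I$. Then $(Py)_t\ge2^{-1/2}$ on $I$. All entries are nonnegative, so $\|B\|_{\rm op}\ge y^\top By\gtrsim n^2$. By (A.12), the expected deviation is

$$\gtrsim z^{-2}A^2n^2d/M\gtrsim z^{-C}d\,(pT)^{2/q}n^{1-2\gamma}/M .$$

*The fourth term.* Take $n=M$. Let $Y_t=m^{-1/2}\sum_{k=0}^{m-1}\zeta^\circ_{t-k}$ and

$$X_t=\zeta_t^\circ e_1+AV_tY_t\bar\xi_t,$$

where $e_1$ is a unit vector. The factor $Y_t$ adds at most $CA\pi_0^{1/q}m^{-1/2}\mathbf 1\{k<m\}$ to $\delta_k$. Since $m\le n'$, we still have $\Phi\lesssim1$.

The law of the process is invariant under $\xi\mapsto-\xi$. By the triangle inequality, the expected maximal deviation is therefore at least the expected maximum of the part of $Q(J)$ that is odd in $\xi$. That part is $e_1y_J^\top+y_Je_1^\top$, with

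$$y_J=\frac AM\sum_{s,t\in J}a_{t-s}\zeta_s^\circ Y_tV_t\bar\xi_t,$$

and its operator norm is at least $|y_J|$.

Condition on the $\zeta$ variables and let $J$ be a burst. Averaging over $\zeta^\circ$ turns $y_J$ into $AM^{-1}\sum_{t\in J}w_t\bar\xi_t$, where

$$w_t=m^{-1/2}\sum_{s\in J:\ 0\le t-s<m}a_{t-s}\ge0,\qquad\sum_{t\in J}w_t\gtrsim M\sqrt m .$$

For $s,t\in J$, $\operatorname{Cov}(\bar\xi_s,\bar\xi_t)$ is the identity times a number at least $3/4$. Jensen's inequality thus gives $\mathbb E(|y_J|\mid\zeta)\gtrsim A\sqrt{md}$. The expected deviation is

$$\gtrsim z^{-C}(pT)^{1/q}M^{-\gamma}\sqrt{md/M}.$$

Each term of (1.2) is attained up to a power of $\log(epT)$, which proves the theorem. ∎
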